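# Order-Optimal Cloud Aggregation for Hybrid Hierarchical Federated Learning over Cell Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid hierarchical federated learning (HHFL), clients in overlapping cells carry information between edge servers (ESs), and the cloud averages all $N$ ES models every $G$ edge rounds. We ask how far HHFL can be improved with the same cloud traffic. The edge rounds stay unchanged, and the cloud may overwrite ES models in any way that preserves the global average. We consider smooth, strongly convex losses with a fixed condition number of at least two, bounded heterogeneity, and a small constant learning rate.

Take a large wrap-around hexagonal layout with overlap fraction $\rho\le 1/2$ and $\rho G$ large. The worst-case error that heterogeneity causes in HHFL is of order $G^2$, and no rule built from convex averaging improves this order. We construct a rule that over-corrects a small fixed set of ESs and achieves order $G/\rho$. We prove that this order is optimal, even for a cloud that knows the losses and reads every model for free. For the mean-square client drift, the optimal order is $G\log(\rho G)/\rho$. The upper bounds follow from two trace formulas that apply to every topology. The lower bound on the error uses the symmetry of the layout.

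**Index Terms.** Federated learning; hierarchical federated learning; overlapping cells; backhaul cost; lower bounds.

## I. Introduction

Hierarchical federated learning (HFL) places edge servers (ESs) between the clients and a cloud server (CS) in order to relieve the CS [2]. Each ES aggregates its clients after every $E$ local steps, and the CS aggregates the ESs after every $G$ such rounds. When the data differ across cells, the ES models separate between cloud aggregations, and this biases the global model.

Liu, Xue, Xu, Liu and Lu [1] proposed hybrid HFL (HHFL) to counter this effect. A client covered by several ESs starts from the average of their models and uploads to all of them, so it acts as a bridge between cells. Their analysis shows that aggregation preserves the global average, bounds the client drift, and deduces a convergence bound. Their experiments with three cells show speedups of up to a factor of two.

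HHFL keeps the cloud step of HFL, which resets every ES to the average. Bridges open another possibility. A correction written at one ES now spreads to the surrounding cells, so the CS can correct a whole region with one oversized message. We determine how much can be gained in this way.

Table I summarizes the outcome for smooth, strongly convex losses with bounded heterogeneity and a small constant learning rate. Every strategy in the table preserves the global average, keeps the edge rounds of HHFL, and contacts at most $N/G$ ESs per round on average.

**Table I.** Optimal worst-case orders on large layouts with $\rho\le1/2$ and $\rho G$ large. A common factor is omitted. Corollaries 1 and 2 give the precise conditions.

| Layout | Error, HHFL or best averaging rule | Error, best strategy | Drift, best strategy |
|---|---|---|---|
| No overlap (HFL, $G$ large) | $G^2$ | $G^2$ | $G^2$ |
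| Ring | $G^2$ | $G^{4/3}\rho^{-2/3}$ | $G^{4/3}\rho^{-2/3}$ |
| Hexagonal | $G^2$ | $G/\rho$ | $G\log(\rho G)/\rho$ |

Neither overlap nor a better cloud rule changes the order on its own. Together they do. We make three contributions.

1. We design *anchor aggregation*, a linear and memoryless cloud rule. On any topology with ES mixing matrix $W$, contacting $O(\operatorname{tr}W^\tau)$ fixed ESs every $\tau$ rounds gives the same $O(\tau^2)$ error guarantee as averaging all ESs every $\tau$ rounds.
2. We prove lower bounds for all average-preserving strategies, including adaptive and nonlinear ones. They assume that single-cell clients carry at least half the weight of each cell. The error bound applies to symmetric topologies, and the drift bound to any topology with a bounded, slowly mixing heterogeneity pattern.
3. We show that the bounds match up to constants on ring and hexagonal layouts, and that convex averaging cannot attain them there.

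Section II sets up the model, and Section III presents the new rule. Section IV gives the upper and lower bounds, which Section V evaluates on cell lattices. Section VI discusses related work, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries and Models

### A. The HHFL Architecture

There are $K$ clients with weights $p_i$ summing to one, and $N\ge2$ ESs. The objective is $F=\sum_ip_iF_i$, with minimizer $w^\star$ and minimum $F^\star$. Client $i$ is connected to the ESs in $S_i$, and ES $n$ covers the clients in $C_n$. The weight of ES $n$ is $\pi_n=\sum_{i\in C_n}p_i/|S_i|>0$, written $\lozenge_n$ in [1]. Client aggregation and edge aggregation are the maps

$$
(Dx)_i=\frac1{|S_i|}\sum_{n\in S_i}x_n,\qquad (Uv)_n=\frac1{\pi_n}\sum_{i\in C_n}\frac{p_i}{|S_i|}v_i .
$$

All ESs start from the same model. Edge round $g=0,\dots,R-1$ acts on the ES models $x^g$ as follows.

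1. The clients set $w^{gE}=Dx^g$.
2. Each client takes $E$ stochastic gradient steps with learning rate $\eta$ and reaches $v_i$.
3. The ESs compute $y^{g+1}=Uv$.
4. The CS turns $y^{g+1}$ into $x^{g+1}$.

There are $T=RE$ local steps. We write $w^t$ for the client models at which the gradients of step $t$ are evaluated.

Let $|\cdot|$ be the Euclidean norm. For families of vectors indexed by ESs, put

$$
\langle x,x'\rangle=\sum_n\pi_n\,x_n\cdot x'_n,\quad \|x\|_r=\Big(\sum_n\pi_n|x_n|^r\Big)^{1/r},\quad \bar x=\sum_n\pi_nx_n,\quad \Pi x=x-\bar x .
$$

We also write $\|x\|=\|x\|_2$ and $\|x\|_\infty=\max_n|x_n|$. Families indexed by clients use the weights $p_i$. Thus $\bar w^t$ is the virtual global model of [1].

The maps $D$ and $U$ are adjoint and row-stochastic. They therefore preserve means and do not increase any of these norms. The *mixing matrix* $W=UD$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N\ge0$ and gap $\gamma=1-\lambda_2$. HFL is the case $W=I$.

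For an integer $\tau\ge1$, define $P_\tau=(I+\tau(I-W))^{-1}$. Comparing eigenvalues gives

$$
W^\tau\preceq P_\tau\preceq I,\qquad \frac1\tau\sum_{j=0}^{\tau-1}W^{2j}\preceq2P_\tau. \tag{1}
$$

### B. Cloud Strategies

In step 4, a *cloud strategy* selects a set $A_g$ of ESs and new models for them, subject only to

$$
x^g_n=y^g_n\ \ (n\notin A_g),\qquad \bar x^g=\bar y^g .
$$

The second condition is the property established in [1, Lemma 2]. It keeps the weight of client $i$ in the global model equal to $p_i$.

A pair $(g,n)$ with $n\in A_g$ is a *contact*. A strategy has *budget* $B$ if every run makes at most $BR$ contacts. HHFL has budget $N/G$. Strategies may be randomized, may know all the losses, and may read all models at no cost.

A strategy is an *averaging strategy* if $x^g=M_gy^g$, where $M_g$ is nonnegative, row-stochastic and mean-preserving, and agrees with $I$ in the rows outside $A_g$. The matrices $M_g$ may be chosen adaptively. This class contains HHFL, staggered schedules, and averaging within sampled groups of ESs.

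### C. Assumptions and Metrics

- *Assumption 1:* Each $\nabla F_i$ is $L$-Lipschitz.
- *Assumption 2:* Each $F_i$ is $\mu$-strongly convex.
- *Assumption 3:* Given the past, the stochastic gradients $\tilde\nabla F_i$ are unbiased and independent across clients, with variances at most $\sigma_i^2$.
- *Assumption 4:* $\mathbb E|\tilde\nabla F_i(w)-\nabla F(w)|^2\le H^2$ for all $i$ and $w$.

The bounded-gradient assumption of [1] implies Assumption 4 after doubling $H$. Unlike that assumption, ours is compatible with strong convexity on the whole space.

Write $\kappa=L/\mu$ and $\nu=\eta EH$. We study the time averages of the two quantities bounded in Theorem 1 and Lemma 3 of [1]:

$$
\mathrm{Err}=\frac1T\sum_{t<T}\big(\mathbb EF(\bar w^t)-F^\star\big),\qquad \mathrm{Drift}=\frac1T\sum_{t<T}\mathbb E\|\Pi w^t\|^2 .
$$

The letters $c$ and $C$ denote positive absolute constants.

## III. Architecture Design

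### A. Motivation

In $\tau$ edge rounds, the bridges multiply the $j$-th eigencomponent of the ES models by $\lambda_j^\tau$. So about $\operatorname{tr}W^\tau$ components survive, and only those need the CS.

This suggests contacting about $\operatorname{tr}W^\tau$ ESs, which we call *anchors*. Each anchor represents its neighborhood and must receive the correction owed to that whole neighborhood. Its model is therefore pushed well past the average.

### B. Anchor Aggregation Algorithm

Fix a period $\tau$ and a probability vector $q$ on the ESs. The anchors are the support of $q$. After every $\tau$-th edge round:

1. Each anchor $n$ sends $y_n$ to the CS.
2. The CS returns $\hat y=\sum_nq_ny_n$ to the anchors.
3. Each anchor sets $x_n=y_n-\dfrac{q_n}{\pi_n}(y_n-\hat y)$.

With $Q=\operatorname{diag}(q_n/\pi_n)$ and $\Lambda y=Q(y-\hat y)$, the rule is $x=y-\Lambda y$. The operator $\Lambda$ is self-adjoint and annihilates constants, so the mean is preserved. The choice $q=\pi$, $\tau=G$ is exactly HHFL. We also allow $q=0$, which means that the CS does nothing.

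For $P\in\{W^\tau,P_\tau\}$, call $q$ *$P$-faithful* if, in operator norm,

$$
\|P^{1/2}QP^{1/2}\|\le2,\qquad \|P^{1/2}(\Pi-\Lambda)P^{1/2}\|\le\tfrac12. \tag{2}
$$

The choice $q=\pi$ is always faithful, and $q=0$ is faithful when $\tau\gamma\ge1$.

**Lemma 1.** *For every topology and $P\in\{W^\tau,P_\tau\}$, there is a $P$-faithful $q$ with at most $C_0\operatorname{tr}P$ anchors, where $C_0$ is an absolute integer constant. Every $P_\tau$-faithful $q$ is also $W^\tau$-faithful.*

*Proof:* See Appendix A. ∎

The anchors depend on the topology and the client weights, but not on the losses.

## IV. Performance Analysis

### A. Upper Bound for the Convergence

**Lemma 2.** *Let Assumptions 1 and 4 hold and $\eta LE\tau\le1/200$. Run anchor aggregation with period $\tau$.*

*(a) If $q$ is $W^\tau$-faithful, then $\mathbb E\|\Pi w^t\|_1^2\le(50\nu\tau)^2$ for every $t$.*

*(b) If $q$ is $P_\tau$-faithful, then the average of $\mathbb E\|\Pi w^t\|^2$ over each period is at most $(93\nu\tau)^2$.*

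*Proof:* See Appendix B. ∎

**Theorem 1.** *Let Assumptions 1 to 4 hold and $\eta LE\tau\le1/200$. On every topology, anchor aggregation with a $W^\tau$-faithful $q$ satisfies*

$$
\mathbb EF(\bar w^t)-F^\star\le\frac L2\Big[(1-\eta\mu)^t|\bar w^0-w^\star|^2+\frac\eta\mu\sum_ip_i^2\sigma_i^2+(50\kappa\nu\tau)^2\Big]. \tag{3}
$$

*A budget of $C_0\operatorname{tr}W^\tau/\tau$ suffices for this. With a $P_\tau$-faithful $q$, for which a budget of $C_0\operatorname{tr}P_\tau/\tau$ suffices, we also have $\mathrm{Drift}\le C\nu^2\tau^2$ whenever $R\ge\tau$.*

*Proof:* See Appendix C. ∎

**Remark 1.** The first two terms of (3) are those of centralized SGD, and the third is the cost of the hierarchy. The proof controls this cost through the mean *absolute* drift. Over-correction displaces a few clients by a large amount, so the mean square used in [1] would overstate its effect on the global model.

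### B. Lower Bound for the Convergence

The lower bounds use one more assumption.

- *Assumption 5:* Clients with $|S_i|=1$ contribute at least half of each $\pi_n$.

In the experimental layout of [1] with equal client weights, this fraction is $14/19$.

A topology is *symmetric* if $\pi$ is uniform and every power of $W$ has a constant diagonal. This holds whenever the automorphisms of the weighted coverage pattern act transitively on the ESs. Define

$$
\delta=\sup_{\tau\ge1}\ \frac{\tau\operatorname{tr}\big((I-W)W^\tau\big)}{\operatorname{tr}W^\tau}.
$$

We always have $\delta\le\ln N$. To see this, use $\tau(1-\lambda)\le\ln\lambda^{-\tau}$ and apply Jensen's inequality with the weights $\lambda_j^\tau/\operatorname{tr}W^\tau$. On the lattices of Section V, $\delta=O(1)$.

*1) Hard instances.* A *$\tau$-slow profile* is a family $h_n\in\mathbb R^d$ with

$$
\bar h=0,\qquad\|h\|_\infty\le1,\qquad\|h\|^2\ge\tfrac12,\qquad\tau\langle h,(I-W)h\rangle\le\|h\|^2 .
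$$

On a symmetric topology we always make the following choice. The orthogonal projection onto the mean-zero $\lambda_2$-eigenvectors is a polynomial in $W$, minus the averaging matrix if $\lambda_2=1$. So its diagonal is constant and its rows have equal length. Let $h_n$ be its $n$-th row, normalized. Then $|h_n|=1$, $\bar h=0$ and $Wh=\lambda_2h$, and $h$ is $\tau$-slow when $\tau\gamma\le1$.

For $w=(a,b)\in\mathbb R^d\times\mathbb R$, set

$$
F_i(w)=\frac\mu2|w|^2+\frac\mu2\operatorname{dist}(w,\mathcal C)^2-H\,(Dh)_i\cdot a .
$$

The *quadratic instance* has $\mathcal C=\mathbb R^{d+1}$. The *cone instance* has $\mathcal C=\{(a,b):|a|\le-b\}$. Gradients are exact, and training starts at $w^\star=0$. Both instances satisfy Assumptions 1 to 4 for any $L\ge2\mu$, and we assume $L\ge 2\mu$ from now on.

In Lemma 4 and Appendices E and F, $x^g$ and $y^g$ denote only the $a$-components of the ES models.

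*2) The value of one contact.* Let $\beta=\tau/(\tau+1)$ and $V=I-\beta^2W^2$. A *bump at $n$* is a vector $u\in[0,1]^N$ with $u_n=1$. Its *cost* is $\langle u,Vu\rangle$, and its *height* is $\|Vu\|_\infty$.

**Lemma 3.** *On every topology, ES $n$ has a bump of cost at most $2\pi_n/(\tau P_\tau(n,n))$. On a symmetric topology, it also has a bump of cost at most $2/(\tau\operatorname{tr}W^\tau)$ and height at most $2(1+\delta)/\tau$.*

*Proof:* See Appendix D. ∎

The next lemma is the main step. It shows that the effects of contacts at most add up, whatever the sizes, signs and timing of the corrections.

**Lemma 4.** *Take either instance with a $\tau$-slow profile, where $\tau\ge5$ and $\eta LE\tau\le1/200$. Suppose that every ES has a bump of cost at most $\omega$. Consider a run with at most $R'/(2500\tau^2\omega)$ contacts in its first $R'\ge50\tau$ rounds. Then*

$$
\Big(\frac1{R'}\sum_{g<R'}\|x^g\|^2\Big)^{1/2}\ge\frac{\nu\tau}{28}.
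$$

*If the bumps also have height at most $\Gamma/\tau$, then*

$$
\frac1{R'}\sum_{g<R'}\|x^g\|_1\ge\frac{\nu\tau}{7(3+\Gamma)}.
$$

*Proof:* See Appendix E. ∎

**Theorem 2.** *Let Assumption 5 hold. Let $\tau\ge210$, $\eta LE\tau\le1/200$ and $\eta\mu T\ge1$, with $R$ even.*

*(a) Let the topology be symmetric, with $210(1+\delta)\le\tau\le1/\gamma$. On the cone instance, every strategy with budget $B\le10^{-4}\operatorname{tr}W^\tau/\tau$ has*

$$
\mathrm{Err}\ge\frac{c\,\mu\nu^2\tau^2}{(1+\delta)^2}.
$$

*(b) Take any topology with a $\tau$-slow profile. On the quadratic instance, every strategy with budget*

$$
B\le\frac{10^{-4}}{\tau}\min_n\frac{P_\tau(n,n)}{\pi_n}
$$

*has $\mathrm{Drift}\ge c\nu^2\tau^2$.*

*(c) Let the topology be symmetric, with $16\tau\le\min\{N/B,1/\gamma\}$. On the cone instance, every averaging strategy with budget $B$ has $\mathrm{Err}\ge c\mu\nu^2\tau^2$.*

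*Proof:* See Appendix F. ∎

**Remark 2.** In each part, one instance works against all strategies, on every run and for arbitrarily large $T$.

**Remark 3.** The $\pi$-weighted mean of $P_\tau(n,n)/\pi_n$ is $\operatorname{tr}P_\tau$. So part (b) matches Theorem 1 on irregular topologies too, provided that a slow profile exists and this mean is comparable to the minimum.

### C. Comparison at the Budget of HHFL

Fix the budget $N/G$ and let $\tau_0=\min\{G,1/\gamma\}$. With minima taken over positive integers, define

$$
\tau_1=\min\Big\{\tau:\ \tau\gamma\ge1\ \text{ or }\ \frac{\operatorname{tr}W^\tau}N\le\frac\tau G\Big\},\qquad
\tau_2=\min\Big\{\tau:\ \tau\gamma\ge1\ \text{ or }\ \frac{\operatorname{tr}P_\tau}N\le\frac\tau G\Big\}.
$$

By (1), $\tau_1\le\tau_2\le\lceil\tau_0\rceil$.

To isolate the effect of heterogeneity, consider problems of any dimension that satisfy Assumptions 1 to 4, have exact gradients, and start at $w^\star$. Let $\mathrm{Err}^\star$ and $\mathrm{Drift}^\star$ be the best worst-case values over all strategies with budget $N/G$. Let $\mathrm{Err}^{\rm avg}$ be the best worst-case error over averaging strategies with this budget.

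**Corollary 1.** *Take a symmetric topology that satisfies Assumption 5, with $\tau_1\ge C(1+\delta)$. Let $\kappa\ge2$, $\eta LEG\le c$ and $\eta\mu T\ge1$, with $R$ even. Then, with constants depending only on $\kappa$,*

$$
\mathrm{Err}^{\rm avg}\asymp\mu\nu^2\tau_0^2,\qquad
\frac{\mu\nu^2\tau_1^2}{(1+\delta)^2}\lesssim\mathrm{Err}^\star\lesssim\mu\nu^2\tau_1^2,\qquad
\mathrm{Drift}^\star\asymp\nu^2\tau_2^2 .
$$

*Proof:* Both traces are nonincreasing in $\tau$. For the upper bound on $\mathrm{Err}^\star$, apply Theorem 1 with $\tau=C_0\tau_1$. If $\tau_1\gamma\ge1$, take $q=0$. Otherwise the budget used is at most $\operatorname{tr}W^{\tau_1}/\tau_1\le N/G$.

For the lower bound, take $\tau=\lfloor10^{-4}(\tau_1-1)\rfloor$. Then $\tau\gamma<1$ and $\operatorname{tr}W^\tau\ge\operatorname{tr}W^{\tau_1-1}>10^4\tau N/G$, so Theorem 2(a) applies. The drift is handled in the same way with $P_\tau$ and Theorem 2(b).

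For $\mathrm{Err}^{\rm avg}$, use Theorem 2(c) with $\tau=\lfloor\tau_0/16\rfloor$. The matching upper bound is Theorem 1 with $(q,\tau)=(\pi,G)$ or $(0,\lceil1/\gamma\rceil)$. ∎

**Remark 4.** For HFL with equal cell weights, $W=I$ and $\delta=0$, so $\tau_0=\tau_1=\tau_2=G$. Without bridges, periodic averaging is already order-optimal.

## V. Evaluation on Cell Lattices

We evaluate the bounds analytically on two wrap-around layouts. The *ring* has ESs on $\mathbb Z_m$, each with two neighbors. The *hexagonal layout* has ESs on $\mathbb Z_m^2$, with neighbors at the offsets $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$.

All cells have equal weight. Each client is covered by one ES or by two neighboring ESs, and every pair of neighbors shares the same client weight. Shared clients make up a fraction $\rho\le1/2$ of each $\pi_n$.

**Corollary 2.** *Let $C\le\rho G\le m^2$, and let $\kappa$, $\eta$ and $T$ be as in Corollary 1. On both layouts, $\mathrm{Err}^{\rm avg}$ and the worst-case error of HHFL are of order $\mu\nu^2G^2$. On the ring,*

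$$
\mathrm{Err}^\star\asymp\mu\nu^2G^{4/3}\rho^{-2/3},\qquad\mathrm{Drift}^\star\asymp\nu^2G^{4/3}\rho^{-2/3}.
$$

*On the hexagonal layout,*

$$
\mathrm{Err}^\star\asymp\mu\nu^2\,\frac G\rho,\qquad\mathrm{Drift}^\star\asymp\nu^2\,\frac{G\ln(\rho G)}\rho .
$$

*Proof:* See Appendix G. ∎

**Remark 5.** On the hexagonal layout, the largest possible improvement over HHFL is therefore a factor of order $\rho G$. It is attained with $O(N/\sqrt{\rho G})$ anchors contacted every $\Theta(\sqrt{G/\rho})$ rounds. This uses no more messages than HHFL, but it uses more cloud rounds.

If the number of cloud rounds matters, one can keep $\tau=G$. The worst-case error then keeps its order, while only $O(N/(\rho G))$ ESs ever communicate with the CS.

## VI. Related Work

**Overlapping cells:** Bridge clients were used without a cloud in FedMes [5] and by Qu et al. [6]. HHFL [1] adds periodic cloud averaging. Its drift bound grows as $4^GG^2$ and does not depend on the overlap.

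**Gossip with a central server:** The closest analyses concern gossip combined with server averaging. In the bound for Gossip-PGA [7], heterogeneity enters through a factor of order $\min\{G,1/\gamma\}^2$. Rodio et al. [8] analyze averaging within a sampled set of nodes. Their inter-component term is governed by roughly the server period divided by the sampled fraction, which is $G$ at our budget. Both papers also cover nonconvex losses. In our setting, Theorem 2(c) shows that this dependence cannot be avoided by averaging, and Theorem 1 improves on it.

Topology measures finer than the spectral gap appear in the analysis of decentralized SGD [9], [10]. The effective number of neighbors in [9] is closely related to $N/\operatorname{tr}P_\tau$. Those works have no cloud budget.

**Gradient correction:** Control variates at the clients and ESs can remove the heterogeneity term [11]. Such methods change the edge rounds, so our lower bounds do not apply to them.

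**Origins of the techniques:** Impulsive corrections at a single node, with a strength tied to its stationary weight, appear in pinning control [12]. Spectral sparsification [3], [4] has been used to schedule actuators [13], and Lemma 1 is a direct application of [3].

Test functions that vanish at all sample points are standard in lower bounds for integration and recovery [14]. Combining pointwise barriers by a maximum is the classical proof that capacities are subadditive [15]. Lemma 4 joins these ideas through a thresholded backward recursion, which makes the test function vanish exactly at every contact. Turning client spread into bias with an asymmetric loss follows the local SGD lower bounds of [16], [17].

## VII. Conclusion

We studied how far HHFL can be improved by changing only its cloud step, for smooth, strongly convex losses and a small constant learning rate. On large hexagonal layouts, over-correcting a few anchors lowers the heterogeneity error from order $G^2$ to order $G/\rho$ at equal cloud traffic. No average-preserving strategy improves this order. We have not determined the sharp dependence on the condition number, or the optimal global-model error on irregular topologies.

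## Appendix

### A. Proof of Lemma 1

We use the following result of Cohen, Nelson and Woodruff [3, Sec. 4], which extends [4].

> Let $M$ be a real matrix with $\|M\|\le1$ and $\|M\|_F^2\le k$, where $k\ge1$. For $0<\epsilon<1/2$, there is a nonnegative diagonal matrix $S$ with $O(k/\epsilon^2)$ nonzero entries such that $\|M^\top SM-M^\top M\|\le\epsilon$.

Let $\mathbf 1_n$ be the indicator of ES $n$. Apply the result to $P^{1/2}$, written in the orthonormal basis $\mathbf 1_n/\sqrt{\pi_n}$, with $k=\operatorname{tr}P$ and $\epsilon=1/6$. This gives $\|P^{1/2}(S-I)P^{1/2}\|\le1/6$.

Since $P^{1/2}\mathbf 1=\mathbf 1$, the number $s=\langle\mathbf 1,S\mathbf 1\rangle$ satisfies $|s-1|\le1/6$. Set $q_n=\pi_nS_{nn}/s$. Then $Q=S/s$ and

$$
\|P^{1/2}(Q-I)P^{1/2}\|\le\frac{1/6+1/6}{5/6}=\frac25,
$$

which gives the first condition in (2).

The operator in the second condition is self-adjoint and annihilates constants, so it suffices to test it on unit vectors $z$ with $\bar z=0$. For $f=P^{1/2}z$ we have

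$$
|\hat f|=s^{-1}\big|\langle\mathbf 1,P^{1/2}(S-I)P^{1/2}z\rangle\big|\le\tfrac15 .
$$

Hence

$$
|\langle f,(\Pi-\Lambda)f\rangle|=\big|\langle f,(I-Q)f\rangle+\hat f^{\,2}\big|\le\tfrac25+\tfrac1{25}<\tfrac12 .
$$

Finally, (1) gives $W^{\tau/2}=P_\tau^{1/2}J=JP_\tau^{1/2}$ with $\|J\|\le1$. So (2) for $P_\tau$ implies (2) for $W^\tau$. ∎

### B. Proof of Lemma 2

For a random family $f$, let $[f]$ be the deterministic family $[f]_n=(\mathbb E|f_n|^2)^{1/2}$. In this proof, $\|f\|$ stands for $\|[f]\|$, and $\|f\|_q^2=\sum_nq_n[f]_n^2$. Inequalities between families are entrywise.

The first condition in (2) says that $\|Q^{1/2}P^{1/2}\|\le\sqrt2$. Therefore

$$
\|P^{1/2}f\|_q\le\sqrt2\,\|f\|,\qquad\|P^{1/2}Qf\|\le\sqrt2\,\|f\|_q. \tag{4}
$$

We also have $\|f-\hat f\|_q\le\|f\|_q$. By Lemma 1, $q$ is $W^\tau$-faithful in both parts of the lemma.

Let $Y_m=y^{m\tau}$, with $Y_0=x^0$. Define

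$$
X_m=\Pi x^{m\tau}=(\Pi-\Lambda)Y_m,\qquad Z_m=W^{\tau/2}X_m,\qquad s_m=\|\Pi Y_m\|+\|Y_m-\hat Y_m\|_q .
$$

Since $[X_m]\le[\Pi Y_m]+Q[Y_m-\hat Y_m]$, we obtain, for every $P$ for which $q$ is faithful,

$$
\|[X_m]\|_1\le s_m,\qquad\|P^{1/2}[X_m]\|\le\sqrt2\,s_m. \tag{5}
$$

*Step 1: One period.* Let $z^0=\bar x^{m\tau}$ and $z^{k+1}=z^k-\eta\nabla F(z^k)$. After $k$ local steps of period $m$, write the current client or ES models as

$$
z^k+MX_m+\xi,
$$

where $M$ is the product of the maps $D$ and $U$ applied so far in the period. Initially $\xi=0$.

An aggregation applies the same row-stochastic map to $MX_m$ and to $\xi$. A local step subtracts $\eta(\tilde\nabla F_i(w_i)-\nabla F(z^k))$ from $\xi_i$. By Assumptions 1 and 4, this increases $[\xi]$ by at most $\eta H+\eta L(M[X_m]+[\xi])$. With $\epsilon=\eta LE\tau$, induction and Minkowski's inequality give, for $k\le E\tau$,

$$
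[\xi]\le\big((1+\eta L)^k-1\big)\big(M[X_m]+H/L\big)\le2\epsilon M[X_m]+2\nu\tau. \tag{6}
$$

At the end of the period, $M=W^\tau$. So $Y_{m+1}$ equals a constant family plus $W^{\tau/2}Z_m+\xi_m$. By (4), (5) and (6),

$$
\max\{\|\xi_m\|,\|\xi_m\|_q\}\le4\epsilon s_m+2\nu\tau. \tag{7}
$$

*Step 2: Induction over periods.* We claim that $\|Z_m\|\le15\nu\tau$ and $s_m\le45\nu\tau$. Both quantities vanish for $m=0$.

Suppose that the claim holds for $m$. Since $\epsilon\le1/200$, the right side of (7) is at most $3\nu\tau$. We have

$$
Z_{m+1}=W^{\tau/2}(\Pi-\Lambda)W^{\tau/2}Z_m+W^{\tau/2}(\Pi-\Lambda)\xi_m .
$$

Hence (2) and (4) give

$$
\|Z_{m+1}\|\le\big(7.5+3(1+\sqrt2)\big)\nu\tau\le15\nu\tau,\qquad
s_{m+1}\le(1+\sqrt2)\|Z_m\|+6\nu\tau\le45\nu\tau .
$$

*Step 3: Client models.* We have $\Pi w^t=MX_m+\Pi\xi$. By (5) and (6),

$$
(\mathbb E\|\Pi w^t\|_1^2)^{1/2}\le s_m+2(2\epsilon s_m+2\nu\tau)\le50\nu\tau .
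$$

This proves (a).

In round $j=0,\dots,\tau-1$ of the period, $M=DW^j$. Therefore

$$
\|\Pi w^t\|\le\|w^t-z^k\|\le(1+2\epsilon)\|W^j[X_m]\|+2\nu\tau .
$$

If $q$ is $P_\tau$-faithful, then (1) and (5) give

$$
\frac1\tau\sum_{j<\tau}\|W^j[X_m]\|^2\le2\|P_\tau^{1/2}[X_m]\|^2\le(90\nu\tau)^2 .
$$

Part (b) follows by Minkowski's inequality. ∎

### C. Proof of Theorem 1

All aggregations preserve the mean, so $\bar w^{t+1}=\bar w^t-\eta\sum_ip_i\tilde\nabla F_i(w_i^t)$. Since $\eta\le1/L$, an exact gradient step on $F$ contracts the distance to $w^\star$ by the factor $1-\eta\mu$. Given the past, the mean of $\bar w^{t+1}$ is thus within

$$
(1-\eta\mu)|\bar w^t-w^\star|+\eta\mu\cdot\kappa\|\Pi w^t\|_1
$$

of $w^\star$, and its variance is at most $\eta^2\sum_ip_i^2\sigma_i^2$.

Let $\Delta_t=\mathbb E|\bar w^t-w^\star|^2$. Convexity of the square and Lemma 2(a) give

$$
\Delta_{t+1}\le(1-\eta\mu)\Delta_t+\eta\mu(50\kappa\nu\tau)^2+\eta^2\sum_ip_i^2\sigma_i^2 .
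$$

Unrolling this recursion and using $F(w)-F^\star\le\frac L2|w-w^\star|^2$ proves (3).

The budgets follow from Lemma 1. The drift bound follows from Lemma 2(b), since at most $2R/\tau$ periods cover the horizon. ∎

### D. Proof of Lemma 3

We have $I-\beta W=(1-\beta)P_\tau^{-1}$, and hence

$$
0\prec V\preceq2(I-\beta W)\preceq\frac2\tau P_\tau^{-1}=\frac2\tau I+2(I-W). \tag{8}
$$

*General topology.* The entry $V^{-1}(n',n)=\sum_{j\ge0}(\beta^2W^2)^j(n',n)$ is the expected number of visits to $n$ by a killed Markov chain started at $n'$. Conditioning on the first visit shows that it is at most $V^{-1}(n,n)$.

So $u=V^{-1}\mathbf 1_n/V^{-1}(n,n)$ is a bump at $n$. Its cost is $\pi_n/V^{-1}(n,n)$, and (8) gives $V^{-1}(n,n)\ge\frac\tau2P_\tau(n,n)$.

*Symmetric topology.* Let $u=W^\tau\mathbf 1_n/W^\tau(n,n)$. The matrices $W^\tau$ and $VW^\tau$ are symmetric and positive semidefinite, with constant diagonals. No entry of such a matrix exceeds the diagonal in absolute value. Hence $u$ is a bump, and by (8),

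$$
\|Vu\|_\infty\le\frac{\operatorname{tr}(VW^\tau)}{\operatorname{tr}W^\tau}\le\frac{2(1+\delta)}\tau .
$$

By (1) and (8), $VW^\tau\preceq\frac2\tau I$. Therefore

$$
\langle u,Vu\rangle=\frac{\operatorname{tr}(VW^{2\tau})}{(\operatorname{tr}W^\tau)^2}\le\frac2{\tau\operatorname{tr}W^\tau}.\qquad∎
$$

### E. Proof of Lemma 4

*Step 1: Dynamics of the instances.* In the cone instance, the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ is the projection onto the polar cone $\{|a|\le b\}$. It equals $(a,b)$ if $|a|\le b$, zero if $|a|\le-b$, and $\frac{|a|+b}2(a/|a|,1)$ otherwise. In all three cases it has the form

$$
(\alpha a,\,b'),\qquad0\le\alpha\le1,\qquad b'\ge\tfrac12(|a|+b). \tag{9}
$$

In both instances, a local step is therefore

$$
a\leftarrow\big(1-\eta\mu(1+\alpha)\big)a+\eta H(Dh)_i
$$

for some $\alpha\in[0,1]$. Put $\epsilon_0=2\eta\mu E\le1/(200\tau)$. A product of at most $E$ of the contraction factors lies in $[1-\epsilon_0,1]$. Hence

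$$
y^{g+1}=Wx^g+\nu Wh+r^g,\qquad\|r^g\|_1\le\epsilon_0(\|x^g\|_1+\nu). \tag{10}
$$

*Step 2: One barrier per contact.* Fix the run. For a contact $s=(k,n)$ with $k\le R'$, let $u$ be the bump at $n$. Define

$$
\psi_s^g=\mathbf 1-(\beta W)^{|g-k|}u,\qquad e_s^g=\beta W\psi_s^{g+1}+(1-\beta)\mathbf 1-\psi_s^g .
$$

Then $\psi_s^g\ge0$, and $\psi_s^k$ vanishes at $n$. Direct substitution gives $e_s^g=0$ for $g<k$ and $e_s^g=(\beta W)^{g-k}Vu$ for $g\ge k$. Thus

$$
\sum_g\|e_s^g\|^2=\langle Vu,V^{-1}Vu\rangle\le\omega,\qquad\|e_s^g\|_\infty\le\|Vu\|_\infty .
$$

Let $\theta^g=\max_s|e_s^g|$ entrywise, with $\theta^g=0$ if there are no contacts. Bounding the maximum of the squares by their sum gives

$$
\sum_g\|\theta^g\|^2\le\frac{R'}{(50\tau)^2}. \tag{11}
$$

*Step 3: A test function that vanishes at all contacts.* Set $\phi^{R'}=0$. For $g=R'-1,\dots,1$, form $\beta W\phi^{g+1}+(1-\beta)h$. Obtain $\phi^g$ by shortening the $n$-th vector of this family by $\theta_n^g$, stopping at zero. Thus, entrywise,

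$$
\phi^g=\beta W\phi^{g+1}+(1-\beta)h-f^g,\qquad|f^g|\le\theta^g,\qquad|\phi^g|\le1. \tag{12}
$$

We claim that $|\phi^g|\le\psi_s^g$ for every contact $s$. This holds for $g=R'$. If it holds for $g+1$, then

$$
|\phi^g|\le\big(\beta W\psi_s^{g+1}+(1-\beta)\mathbf 1-\theta^g\big)_+=\big(\psi_s^g+e_s^g-\theta^g\big)_+\le\psi_s^g .
$$

So $\phi^g$ vanishes on $A_g$. Consequently $\langle\phi^g,x^g\rangle=\langle\phi^g,y^g\rangle$, whatever the CS has written.

*Step 4: Summation by parts.* Using (10), $x^0=0$ and $\phi^{R'}=0$, we get

$$
\nu\sum_{g=1}^{R'}\langle\phi^g,Wh\rangle=\sum_{g=1}^{R'-1}\langle\phi^g-W\phi^{g+1},x^g\rangle-\sum_{g=1}^{R'}\langle\phi^g,r^{g-1}\rangle .
$$

By (12), $|\phi^g-W\phi^{g+1}|\le2/\tau+\theta^g$. Since $\epsilon_0\le1/\tau$, it follows that

$$
\nu\sum_{g=1}^{R'}\langle\phi^g,Wh\rangle-\epsilon_0\nu R'\le\sum_{g=1}^{R'-1}\Big\langle\frac3\tau+\theta^g,\ |x^g|\Big\rangle. \tag{13}
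$$

*Step 5: The left side of (13) is large.* Unrolling (12) gives

$$
\phi^g=\big(I-(\beta W)^{R'-g}\big)P_\tau h-\sum_{j=0}^{R'-1-g}(\beta W)^jf^{g+j}.
$$

The function $z\mapsto(1-z)/(1+\tau z)$ is convex and decreasing on $[0,1]$. Apply Jensen's inequality to the spectral measure of $I-W$ at $h$. Since $h$ is $\tau$-slow and $\tau\ge5$,

$$
\langle P_\tau h,Wh\rangle\ge\|h\|^2\,\frac{1-1/\tau}2\ge\frac15 .
$$

We also have $\sum_{j\ge0}\beta^j=\tau+1\le1.2\tau$. By (11) and the Cauchy–Schwarz inequality, $\sum_g\|f^g\|\le R'/(50\tau)$. Therefore

$$
\sum_{g=1}^{R'}\langle\phi^g,Wh\rangle\ge\frac{R'}5-1.2\tau-\frac{1.2R'}{50}\ge0.152\,R' .
$$

Since $\epsilon_0\le0.001$, the left side of (13) is at least $\nu R'/7$.

By (11) and the Cauchy–Schwarz inequality, the right side of (13) is at most $\frac4\tau\big(R'\sum_{g<R'}\|x^g\|^2\big)^{1/2}$. This gives the first claim. Under the height condition, $\theta^g\le\Gamma/\tau$, so the right side is also at most $\frac{3+\Gamma}\tau\sum_{g<R'}\|x^g\|_1$. This gives the second claim. ∎

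### F. Proof of Theorem 2

The hypotheses give $R\ge1/(\eta\mu E)\ge400\tau$. Write the client models as $w^t=(a^t,b^t)$.

Assumption 5 implies $\|Dx\|_r\ge\frac12\|x\|_r$ for $r=1,2$. During round $g$, Step 1 of Appendix E gives $|a_i^t|\ge(1-\epsilon_0)|(Dx^g)_i|-\nu$. Hence

$$
\|a^t\|_r\ge\tfrac13\|x^g\|_r-\nu\qquad(r=1,2). \tag{14}
$$

*From spread to bias.* On the cone instance, put $m_t=-\bar b^t$ and $\chi=\frac32\eta\mu$. All aggregations preserve the mean, so (9) gives

$$
m_0=0,\qquad m_{t+1}\ge(1-\chi)m_t+\tfrac\chi3\|a^t\|_1 .
$$

Unrolling and summing yields

$$
\sum_{t<T}m_t\ge\frac13\sum_{t<T}\big(1-(1-\chi)^{T-1-t}\big)\|a^t\|_1\ge\frac16\sum_{t<T/2}\|a^t\|_1,
$$

because $(1-\chi)^{T/2}\le e^{-3/4}<1/2$.

Let $R'=R/2$ and $\Sigma=\frac1{R'}\sum_{g<R'}\|x^g\|_1$. We have $F(\bar w^t)-F^\star\ge\frac\mu2m_t^2$. Jensen's inequality and (14) then give

$$
\mathrm{Err}\ge\frac\mu{288}\Big(\frac\Sigma3-\nu\Big)_+^2. \tag{15}
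$$

For a randomized strategy, this argument and those below are applied to each run.

*Part (a).* Use the second bump of Lemma 3, so that $\omega=2/(\tau\operatorname{tr}W^\tau)$ and $\Gamma=2(1+\delta)$. The number of contacts is at most

$$
BR\le\frac{2\cdot10^{-4}R'\operatorname{tr}W^\tau}{\tau}=\frac{R'}{2500\tau^2\omega}.
$$

Lemma 4 gives $\Sigma\ge\nu\tau/(35(1+\delta))$. Since $\tau\ge210(1+\delta)$, we get $\Sigma/3-\nu\ge\nu\tau/(210(1+\delta))$. Now apply (15).

*Part (b).* On the quadratic instance, $\bar h=0$ gives $\bar w^{t+1}=(1-\eta\mu)\bar w^t$, so $\bar w^t=0$ for all $t$. Apply Lemma 4 to all $R$ rounds, using the first bump of Lemma 3. The bound on $B$ gives the required bound on the number of contacts. By (14) and Minkowski's inequality,

$$
\mathrm{Drift}^{1/2}\ge\frac{\nu\tau}{84}-\nu\ge\frac{\nu\tau}{140}.
$$

*Part (c).* Fix $g$ and put $d_j=x^{g+j}-j\nu h$. With $M=M_{g+j+1}$, equation (10) gives

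$$
d_{j+1}=M(Wd_j+r^{g+j})+(j+1)\nu(MWh-h).
$$

The matrix $M$ does not increase $\|\cdot\|_1$. Since $|h_n|=1$ and $Wh=(1-\gamma)h$,

$$
\|MWh-h\|_1\le\|Wh-h\|_1+\|Mh-h\|_1\le\gamma+2|A_{g+j+1}|/N .
$$

Combining this with $\nu\tau\le\|x^{g+\tau}\|_1+\|d_\tau\|_1$ gives

$$
\nu\tau\le\|x^{g+\tau}\|_1+\|x^g\|_1+\sum_{j<\tau}\|r^{g+j}\|_1+\nu\tau\Big(\tau\gamma+\frac2N\sum_{j=1}^\tau|A_{g+j}|\Big).
$$

Sum over $0\le g<R'-\tau$ and divide by $R'$. Each of the at most $2BR'$ contacts is counted at most $\tau$ times, so

$$
\nu\tau\Big(1-\frac\tau{R'}-\epsilon_0-\tau\gamma-\frac{4\tau B}N\Big)\le(2+\epsilon_0\tau)\,\Sigma .
$$

The bracket is at least $1-0.005-0.005-\frac1{16}-\frac14>0.67$. Hence $\Sigma\ge\nu\tau/3$, and (15) completes the proof. ∎

### G. Proof of Corollary 2

Both layouts are symmetric and satisfy Assumption 5. Let $k=1$ for the ring and $k=2$ for the hexagonal layout, so that $N=m^k$.

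The matrix $W$ is $(1-\rho/2)I$ plus $\rho/2$ times the average over neighbors. Its eigenvectors are the Fourier modes, indexed by integer vectors $j\in(-m/2,m/2]^k$. The eigenvalue $\lambda(j)$ is at least $1/2$ and satisfies $1-\lambda(j)\asymp\rho|j|^2/m^2$. In particular, $1/\gamma\asymp m^2/\rho\ge G$, so $\tau_0\asymp G$.

Summing $\lambda(j)^\tau=\exp(-\Theta(\rho\tau|j|^2/m^2))$ over $j$ gives, for all real $\tau\ge0$,

$$
\operatorname{tr}W^\tau\asymp1+N(1+\rho\tau)^{-k/2}.
$$

Since $\tau(1-\lambda)\lambda^{\tau/2}\le1$ on $[0,1]$, we obtain $\delta\le\sup_\tau\operatorname{tr}W^{\tau/2}/\operatorname{tr}W^\tau=O(1)$.

For $1\le\rho\tau\le m^2$, comparison with an integral gives

$$
\operatorname{tr}P_\tau\asymp\sum_j\frac1{1+\rho\tau|j|^2/m^2}\asymp
\begin{cases}N(\rho\tau)^{-1/2},&k=1,\\[2pt] N\ln(1+\rho\tau)/(\rho\tau),&k=2.\end{cases}
$$

For $\rho\tau<1$, both traces are of order $N$. They then exceed $\tau N/G$, because $\rho G$ is large. Also $\tau_1\le\tau_2\le G\le m^2/\rho$, so the estimates above cover the relevant range. Equating each trace with $\tau N/G$ yields

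$$
\tau_1\asymp\frac{(\rho G)^{2/(k+2)}}\rho,\qquad
\tau_2\asymp\begin{cases}(\rho G)^{2/3}/\rho,&k=1,\\[2pt]\sqrt{G\ln(\rho G)/\rho},&k=2.\end{cases}
$$

The alternative $\tau\gamma\ge1$ in the definitions does not change these orders, since $1/\gamma\gtrsim G$. For large $\rho G$ we have $\tau_1\ge C(1+\delta)$, so Corollary 1 gives the stated optimal values.

Finally, HHFL is an averaging strategy, so its worst-case error is at least $\mathrm{Err}^{\rm avg}$. Theorem 1 with $q=\pi$ and $\tau=G$ gives the matching upper bound. ∎
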